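\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{example}{Example}[section]
\newenvironment{pf}{\par\noindent{\bf\em Proof:}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\real}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\ima}{\operatorname{im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{Plant-independent convergence rates for the finite-horizon LQ problem with two-sided boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
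\maketitle

\begin{abstract}
This note determines how slowly the optimal cost of a discrete-time LQ problem with assigned end-points can approach its infinite-horizon limit. We only assume that the system is reachable and the Popov matrix is positive semidefinite: the extended symplectic pencil may be singular and may have eigenvalues on the unit circle. When one end-point is the origin, multiplying the horizon by $N$ multiplies the excess cost by at most an explicit factor $\theta(n,N)\le n^2/N$, where $n$ is the order of the system. This is the best factor depending only on $n$ and $N$. A related estimate holds for two arbitrary end-points. We also show that the contraction factors of all directions add up to at most $2n^2/N$, which is asymptotically optimal within a factor of two. By duality we obtain uniform bounds on the finite-past prediction error of stationary processes with a realisation of order $n$. Whatever the number of outputs, the excess log-determinant of the error covariance, summed over the window lengths from $4n$ to $T$, is at most $(1+o(1))\,n^2\log T$, and the constant $n^2$ is sharp.
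\end{abstract}

\section{Introduction}
This paper is concerned with the role of the horizon in linear-quadratic (LQ) problems whose state is constrained at both end-points. Such problems are solved at each step of a receding-horizon scheme with a terminal constraint. They underlie the doubling algorithms for Riccati equations, and their duals describe prediction from a finite window of data. In each case one needs to know how long the horizon must be for the optimal cost to be close to its limit.

Our aim is to answer this question with rates that depend on nothing but the order of the system. The starting point is \cite{FN}, where Ferrante and Ntogramatzidis solve the problem in closed form by decomposing the extended symplectic pencil. Their solution involves a finite Gramian of the closed-loop system, and remains valid when the pencil is singular or has eigenvalues on the unit circle. In this generality the usual convergence estimates are not available. Exponential turnpike bounds \cite{DGSW} and exponential forgetting in Kalman filters \cite{KMTM} rest on strict dissipativity or on non-degenerate noise, and their rates depend on the data. With eigenvalues on the unit circle, there are results on the convergence of the Riccati recursion \cite{CGS} and on the asymptotic rate of doubling algorithms \cite{HL}, but these are not uniform in the data either. For a finite terminal weight, the worst-case analysis in \cite{PEP} shows that no single horizon serves a whole norm-bounded class of plants of unrestricted order.

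We show that, for reachable systems with a positive semidefinite cost and assigned end-points, uniform rates do exist. First, we find the exact worst-case rate when one end-point is the origin, and we deduce a bound for two arbitrary end-points (Theorems \ref{main} and \ref{two}). Second, we prove that different directions cannot all be slow at the same time. A single direction can have a contraction factor close to $n^2/N$, but the factors of all directions add up to at most $2n^2/N$. When the corresponding log-determinant losses are accumulated over a long range of horizons, the extra factor two disappears and we obtain the sharp constant $n^2$ for any number of inputs (Theorem \ref{ric}). We do not know whether this factor can also be removed at each single horizon.

The closest earlier work belongs to approximation theory. Hal\'asz \cite{Hal} and Totik and Varj\'u \cite{TV} studied polynomials of small norm with prescribed zeros. For sums of $n$ exponentials whose exponents have non-negative real part, K\'os \cite{Kos} proved $|f(0)|\le 2n\|f\|_{L_2[0,1]}$. The constant $2$ was lowered to $\pi/2$ in \cite{Den,Erd}, and the value $1$ was conjectured in \cite{Erd}. The order $n^2$ for one scalar signal is therefore not new. However, applying a scalar inequality to each direction loses a factor equal to the number of directions. The multivariable bounds of Section \ref{multi} avoid this loss by a different argument, and Section \ref{single} gives the exact constant for every finite number of samples. A running example with a singular pencil illustrates the results.

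\section{Statement of the problem}
Consider the system
\begin{equation}\label{sys}
x(t+1)=A\,x(t)+B\,u(t),\qquad x(t)\in\real^n,\quad u(t)\in\real^m,
\end{equation}
with the stage cost
\[
\ell(x,u)=\begin{bmatrix}x\\u\end{bmatrix}^{\top}\Pi\begin{bmatrix}x\\u\end{bmatrix},
\qquad \Pi=\begin{bmatrix}Q&S\\S^\top&R\end{bmatrix}=\Pi^\top .
\]
Throughout the paper, \emph{$\Pi\ge0$ and $(A,B)$ is reachable}. If the pair is not reachable, the results apply to end-points in its reachable subspace. We write $\Sigma=(A,B,\Pi)$.

For $T\ge1$ let
\[
J_T(x,y)\triangleq\min\Big\{\sum_{t=0}^{T-1}\ell(x(t),u(t)):\ \text{(\ref{sys}) holds},\ x(0)=x,\ x(T)=y\Big\},
\]
with the value $+\infty$ if the constraints are infeasible. The function $J_T$ is a positive semidefinite quadratic form on the subspace where it is finite, and this subspace is $\real^{2n}$ when $T\ge n$. Since resting at the origin costs nothing, $J_T(x,0)$ and $J_T(0,y)$ do not increase with $T$. We can therefore define
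\[
J_\infty(x,y)\triangleq\lim_{T\to\infty}J_T(x,0)+\lim_{T\to\infty}J_T(0,y),
\qquad \Delta_T\triangleq J_T-J_\infty .
\]
We call $\Delta_T$ the \emph{excess cost}. It is non-negative when one of its arguments is zero.

\begin{problem}\label{pro}
Given integers $s,N\ge1$, bound the excess cost at the horizon $Ns$ in terms of the excess cost at the horizon $s$, with a constant that depends only on $n$ and $N$.
\end{problem}

The answer involves the numbers
\[
\kappa(n,L)\triangleq\prod_{j=1}^n\frac{L+j}{L+1-j}\quad(L\ge n\text{ real}),
\qquad
\theta(n,N)\triangleq1-\prod_{j=1}^n\frac{N-j}{N+j-1}.
\]
Thus $\theta(n,N)=1$ for $N\le n$, and $\theta(n,N)=1-1/\kappa(n,N-1)$ for $N>n$. Both numbers are non-decreasing in $n$. The $j$-th factor in the second product is $1-(2j-1)/(N+j-1)$. Hence $\theta(n,N)\le n^2/N$, and $N\theta(n,N)\to n^2$ as $N\to\infty$.

\begin{example}\label{ex}
Our running example is
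\[
A=\begin{bmatrix}0&1&0\\0&0&0\\1&0&2\end{bmatrix},\qquad
B=\begin{bmatrix}0&0\\1&0\\0&1\end{bmatrix},\qquad
\ell(x,u)=(x_1-2x_2+u_1)^2 .
\]
The cost is the sum of the squared second differences of the sequence $x_1(t)$, while $x_3$ can be assigned through $u_2$ for free. Interpolating the boundary data by a cubic polynomial gives $J_T(x,y)=O(1/T)$. Hence $J_\infty=0$.
\end{example}

The following lemma allows us to exchange the two end-points.

\begin{lemma}\label{rev}
There is a reachable triple $\Sigma'$ of order $n$, with $\Pi'\ge0$, whose optimal costs satisfy $J'_T(y,x)=J_T(x,y)$ for all $T,x,y$.
\end{lemma}
\begin{pf}
By reachability $[\,A\;\;B\,]$ has full row rank, so it forms the first $n$ rows of an invertible matrix $U$. Let $[\,A'\;\;B'\,]$ be the first $n$ rows of $U^{-1}$, and let $\Pi'=U^{-\top}\Pi\,U^{-1}$. The substitution $(x(t+1),w(t))=U(x(t),u(t))$ turns (\ref{sys}) into $x(t)=A'x(t+1)+B'w(t)$ and preserves the stage cost. Finally, $(A',B')$ is reachable because $J'_n$ is finite everywhere.
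\end{pf}

\section{The generalised Riccati equation and the reduced system}
For $T\ge n$ define the symmetric matrix $X_T$ by $x^\top X_Tx=J_T(x,0)$, and let $X=\lim X_T\ge0$. As in \cite{FN}, set
\begin{gather*}
R_X=R+B^\top XB,\qquad S_X=S+A^\top XB,\qquad G_X=I-R_X^\dagger R_X,\\
K_X=R_X^\dagger S_X^\top,\qquad A_X=A-BK_X .
\end{gather*}
The next lemma is the usual dynamic programming argument, see also \cite{FN2}.

\begin{lemma}
The matrix $X$ solves the constrained generalised Riccati equation
\[
X=Q+A^\top XA-S_XR_X^\dagger S_X^\top,\qquad \ker R_X\subseteq\ker S_X .
\]
Along every trajectory of (\ref{sys}),
\begin{equation}\label{sq}
\sum_{t=0}^{T-1}\ell(x(t),u(t))=x(0)^\top Xx(0)-x(T)^\top Xx(T)+\sum_{t=0}^{T-1}|v(t)|^2,
\end{equation}
where $v=R_X^{1/2}(u+K_Xx)$.
\end{lemma}
\begin{pf}
Taking the infimum over $T$ in $J_{T+1}(x,0)=\inf_u\{\ell(x,u)+J_T(Ax+Bu,0)\}$ gives
\[
x^\top Xx=\inf_u\{\ell(x,u)+(Ax+Bu)^\top X(Ax+Bu)\}.
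\]
The form in braces is positive semidefinite, which implies the kernel inclusion. Its infimum is given by the generalised Schur complement, which yields the equation. The form therefore equals $x^\top Xx+|v|^2$, and (\ref{sq}) follows by summation.
\end{pf}

We now use the decomposition of \cite{FN}. Let $\cR_X$ be the reachable subspace of $(A_X,BG_X)$, let $\nu=n-\dim\cR_X$, and let $\pi:\real^n\to\real^\nu$ be a linear map with kernel $\cR_X$. Define $F$, $\Gamma$ and $P_T$ by
\begin{equation}\label{gram}
F\pi=\pi A_X,\qquad \Gamma=\pi B(R_X^\dagger)^{1/2},\qquad
P_T=\sum_{t=0}^{T-1}F^t\,\Gamma\Gamma^*(F^*)^t ,
\end{equation}
where $*$ denotes the conjugate transpose. It is shown in \cite{FN} that the finite generalised eigenvalues of the extended symplectic pencil are the eigenvalues of $F$ and the reciprocals of the non-zero ones, and that the pencil is singular exactly when $R_X$ is. We use these two facts only to interpret the results.

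Let $E_T(\xi,\eta)$ be the least value of $\sum|v(t)|^2$ that steers $\xi(t+1)=F\xi(t)+\Gamma v(t)$ from $\xi$ to $\eta$ in $T$ steps.

\begin{lemma}\label{red}
The pair $(F,\Gamma)$ is reachable, and the spectral radius of $F$ is at most one. For all $T\ge1$ we have $\Delta_T(x,0)\ge E_T(\pi x,0)$. For $T\ge n$,
\begin{equation}\label{del}
\Delta_T(x,0)=E_T(\pi x,0)=|P_T^{-1/2}F^T\pi x|^2 .
\end{equation}
\end{lemma}
\begin{pf}
Every input can be written as $u=-K_Xx+(R_X^\dagger)^{1/2}v+G_Xw$, with $v$ as in (\ref{sq}). Since $\pi BG_X=0$, the vector $\xi=\pi x$ obeys $\xi(t+1)=F\xi(t)+\Gamma v(t)$. This proves reachability and, by (\ref{sq}), the inequality.

Conversely, the minimum-energy $v$ that steers $\pi x$ to zero takes values in $\ima R_X$. With $w=0$ it brings $x(T)$ into $\cR_X$. If $T\ge n$, we can then choose $w$ so that $x(T)=0$. This proves (\ref{del}).

In particular, $E_T(\xi,0)\to0$ for every $\xi$. Suppose that $\zeta^*F=\lambda\zeta^*$ with $|\lambda|>1$. Any $v$ that steers $\xi$ to zero satisfies $\zeta^*\xi=-\sum_t\lambda^{-t-1}\zeta^*\Gamma v(t)$. Hence
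\[
|\zeta^*\xi|^2\le\frac{|\Gamma^*\zeta|^2}{|\lambda|^2-1}\,E_T(\xi,0)\to0
\]
for every $\xi$, so that $\zeta=0$.
\end{pf}

\begin{example}
In Example \ref{ex} we have $X=0$ and $R_X=\operatorname{diag}\{1,0\}$, so the pencil is singular. The subspace $\cR_X$ is the third coordinate axis, and
\[
F=\begin{bmatrix}0&1\\-1&2\end{bmatrix},\qquad\Gamma=\begin{bmatrix}0&0\\1&0\end{bmatrix}.
\]
The eigenvalue $2$ of $A_X$ has been removed, and $F$ has a double eigenvalue at $1$.
\end{example}

\section{The growth of the Gramian}
In this section $(F,\Gamma)$ is any reachable complex pair of order $n$, with any number $m$ of inputs, such that $F$ has spectral radius at most one. The Gramians are defined as in (\ref{gram}), so that $P_L>0$ for $L\ge n$. All the bounds below are non-decreasing in $n$, and therefore they also hold for pairs of smaller order.

\subsection{All directions together}\label{multi}
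\begin{theorem}\label{tm}
Let $d(L)=\log\det P_{L+1}-\log\det P_L$. Then
\begin{align}
\tr\big(\Gamma^*(F^*)^LP_{L+1}^{-1}F^L\Gamma\big)&\le\frac{2n^2}{L+2}
&&(L\ge n),\label{m1}\\
d(L)\le\log\kappa(n,L/2)&\le\frac{2n^2}{L+2-2n}
&&(L\ge2n),\label{m2}\\
\sum_{L=T_1}^{T_2}d(L)&\le n^2\Big(2+\sqrt{3+\log(T_2/T_1)}\Big)^2
&&(4n\le T_1\le T_2).\label{m3}
\end{align}
\end{theorem}
\begin{pf}
We add the modes of $F$ one at a time. After a change of basis, $F^*$ is upper triangular with diagonal entries $\lambda_1,\dots,\lambda_n$. Reachability is an open condition and the left-hand sides are continuous in $F$, so we may assume that all $\lambda_j\ne0$. Let $D_j(L)$ be the leading principal minor of order $j$ of $P_L$, with $D_0=1$. Set
\[
d_j(L)=\log D_j(L+1)-\log D_j(L)\ge0 .
\]

\emph{Step 1: the geometric setting.} Fix $L\ge n$ and consider the Euclidean space of $\complex^m$-valued sequences on $\{0,\dots,L\}$. Let $\cV_j$ be the span of the first $j$ columns of the sequence $t\mapsto\Gamma^*(F^*)^t$. The Gram determinant of these columns is $D_j(L+1)$. For $e\in\{0,L\}$ let $\mathcal I^e$ be the space of sequences supported at $t=e$, and put
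\[
\cZ^e_j=\cV_j+\mathcal I^e,\qquad \cE^e_j=\cZ^e_j\ominus\cV_j .
\]
Let $\mathcal W_j$ be obtained from $\cV_j$ by setting the last sample to zero. It has dimension $j$, because $P_L>0$. Since $F^*$ is triangular and invertible, setting the first sample to zero instead gives the space $\mathcal W_j^+$, which is $\mathcal W_j$ delayed by one step. We thus have the orthogonal decompositions
\begin{equation}\label{dec}
\cZ^L_j=\mathcal I^L\oplus\mathcal W_j,\qquad \cZ^0_j=\mathcal I^0\oplus\mathcal W^+_j ,
\end{equation}
and $\dim\cE_j^e=m$.

Let $\tau$ be the operator of multiplication by $t$, and let $\tr_{\cE}$ denote the trace of the compression to a subspace $\cE$. Define the non-negative numbers
\[
p_j=\tr_{\cE^0_j}\tau,\qquad q_j=\tr_{\cE^L_j}(L-\tau).
\]
By (\ref{dec}), $p_j=\tr_{\mathcal W_j}\tau+j-\tr_{\cV_j}\tau$ and $q_j=\tr_{\cV_j}\tau-\tr_{\mathcal W_j}\tau$. Therefore
\begin{equation}\label{pq}
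p_j+q_j=j .
\end{equation}
This identity does not involve $m$, which is why the final bounds do not.

\emph{Step 2: adding one mode.} Let $\varphi=\varphi_j$ be a unit vector in $\cV_j\ominus\cV_{j-1}$. Let $a_e$ be the squared norm of its projection on $\cZ^e_{j-1}$. This projection lies in $\cE^e_{j-1}$. By (\ref{dec}), $1-a_L$ is the squared distance of $\varphi$ from $\cV_{j-1}$ measured on $\{0,\dots,L-1\}$, and $1-a_0$ is the same quantity measured on $\{1,\dots,L\}$. Advancing time by one step maps $\cV_{j-1}$ onto itself, and maps $\varphi$ into $\lambda_j\varphi+\cV_{j-1}$. Hence $1-a_0=|\lambda_j|^2(1-a_L)$, so that
\[
\sigma_j\triangleq a_L\le a_0 .
\]
Writing squared distances as ratios of Gram determinants, and using $\mathcal I^L\subseteq\cZ^L_{j-1}$, we find
\begin{equation}\label{sig}
d_j(L)-d_{j-1}(L)=-\log(1-\sigma_j),\qquad |\varphi_j(L)|^2\le\sigma_j .
\end{equation}

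In bounding $\sigma_j$ we may assume $\sigma_j>0$. Let $\xi_e\in\cE^e_{j-1}$ be the normalised projection of $\varphi$, so that $\ip{\xi_e}{\varphi}=\sqrt{a_e}$. Then
\begin{equation}\label{eta}
\eta_e\triangleq\xi_e-\sqrt{a_e}\,\varphi\ \in\ \cE^e_j,\qquad\|\eta_e\|^2=1-a_e .
\end{equation}
Since $\tau$ and $L-\tau$ are positive semidefinite, it follows that
\begin{align*}
a_0\ip{\tau\varphi}{\varphi}&\le2\ip{\tau\xi_0}{\xi_0}+2\ip{\tau\eta_0}{\eta_0}\le2p_{j-1}+2(1-a_0)p_j,\\
a_L\ip{(L-\tau)\varphi}{\varphi}&\le2q_{j-1}+2(1-a_L)q_j .
\end{align*}
Adding these inequalities, and using $a_0\ge a_L=\sigma_j$ and (\ref{pq}), gives $L\sigma_j\le2(j-1)+2(1-\sigma_j)j$. Thus
\begin{equation}\label{sb}
\sigma_j\le\frac{4j-2}{L+2j}.
\end{equation}
The $\varphi_j$ form an orthonormal basis of $\cV_n$, so the trace in (\ref{m1}) equals $\sum_j|\varphi_j(L)|^2$. Hence (\ref{sig}) and (\ref{sb}) give (\ref{m1}). For $L\ge2n$ they also give
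\[
d(L)\le\sum_{j=1}^n\log\frac{L+2j}{L+2-2j}\le\sum_{j=1}^n\frac{4j-2}{L+2-2n},
\]
which is (\ref{m2}).

\emph{Step 3: the angle between the two ends.} Let $L>n$, and let $c_j$ be the cosine of the smallest principal angle between $\cE^0_j$ and $\cE^L_j$. Put $\mu_j=|\lambda_1\cdots\lambda_j|^2$. Adjoin to the columns spanning $\cV_j$ the standard basis of $\mathcal I^0$, of $\mathcal I^L$, or of both. The resulting Gram determinants are $\mu_jD_j(L)$, $D_j(L)$ and $\mu_jD_j(L-1)$, respectively. The product of the squared sines of all the principal angles is therefore
\[
\frac{D_j(L-1)\,D_j(L+1)}{D_j(L)^2}=e^{-\delta_j(L)},\qquad \delta_j(L)\triangleq d_j(L-1)-d_j(L).
\]
Consequently $c_j^2\le1-e^{-\delta_j(L)}\le\delta_j(L)$. By (\ref{eta}), $\sqrt{a_0a_L}=\ip{\xi_0}{\xi_L}-\ip{\eta_0}{\eta_L}$. We conclude that
\begin{equation}\label{ang}
\sigma_j\le c_{j-1}+c_j\le\sqrt{\delta_{j-1}(L)}+\sqrt{\delta_j(L)} .
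\end{equation}

\emph{Step 4: summation over the horizon.} All sums now run over $T_1\le L\le T_2$. Let $\omega_L^2=(L+2n)/(L+2-2n)$. From $-\log(1-\sigma)\le\sigma/\sqrt{1-\sigma}$ and (\ref{sig}), (\ref{sb}), (\ref{ang}) we get
\begin{equation}\label{inc}
d_j(L)-d_{j-1}(L)\le\omega_L\Big(\sqrt{\delta_{j-1}(L)}+\sqrt{\delta_j(L)}\Big).
\end{equation}
Let $\Theta_j=4n^2+\sum d_j(L)$. By (\ref{sig}) and (\ref{m2}), $d_j(T_1-1)\le d(T_1-1)\le4n^2/T_1$. Summation by parts then gives
\[
\sum L\,\delta_j(L)\le T_1d_j(T_1-1)+\sum d_j(L)\le \Theta_j .
\]
Since $T_1\ge4n$, we also have
\[
\Omega^2\triangleq\sum\frac{\omega_L^2}{L}\le\sum\Big(\frac1L+\frac{8n}{L(L+1)}\Big)\le3+\log\frac{T_2}{T_1}.
\]
Summing (\ref{inc}) and applying the Cauchy--Schwarz inequality yields
\[
\Theta_j-\Theta_{j-1}\le\Omega\big(\sqrt{\Theta_{j-1}}+\sqrt{\Theta_j}\big),
\]
that is, $\sqrt{\Theta_j}\le\sqrt{\Theta_{j-1}}+\Omega$. As $\Theta_0=4n^2$, we obtain $\Theta_n\le n^2(2+\Omega)^2$, which implies (\ref{m3}).
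\end{pf}

\subsection{The exact bound in a single direction}\label{single}
We equip the polynomials with the inner product $\ip fg=\frac1{2\pi}\int_0^{2\pi}f(e^{it})\overline{g(e^{it})}\,dt$. For $p(z)=\prod_{j=1}^n(z-z_j)$ and $L\ge n$, let
\[
h_L(p)\triangleq\min\{\|f\|^2:\ f\text{ is monic of degree }L\text{ and }p\text{ divides }f\}.
\]

\begin{lemma}\label{poly}
If $|z_j|\le1$ for all $j$, then $h_L(p)\le\kappa(n,L)$. Equality holds for $p=(z-1)^n$.
\end{lemma}
\begin{pf}
We show that, at a maximiser of $h_L$, the value $h_{L+1}$ cannot be much smaller than $h_L$. We then argue backwards from $L=\infty$.

\emph{Step 1: the Szeg\H{o} recursion.} This step is classical \cite{Sz}. Let $M=L-n$. Let $\cY$ and $\cZ$ be the spaces of multiples of $p$ of degree at most $L-1$ and at most $L$, respectively. The minimiser is $f=p\,\Phi$, where $\Phi$ is monic of degree $M$ and $f\perp\cY$. Put
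\[
\Phi^\#(z)=z^M\overline{\Phi(1/\bar z)},\qquad g=p\,\Phi^\#,\qquad h=h_L(p).
\]
On the unit circle $\Phi^\#=z^M\overline\Phi$, so $\|g\|^2=h$ and $g\perp z\cY$. Since $\Phi^\#(0)=1$,
\begin{equation}\label{zz}
\cZ=\cY\oplus\complex f=z\cY\oplus\complex g .
\end{equation}
With $\alpha=\ip{zf}{g}/h$, the polynomial $zf-\alpha g$ is a monic multiple of $p$ of degree $L+1$ orthogonal to $\cZ$. Hence
\begin{equation}\label{sz}
h_{L+1}(p)=(1-|\alpha|^2)\,h_L(p).
\end{equation}
The zeros of $\Phi$ lie in the closed unit disc, because reflecting an exterior zero would decrease $\|f\|$. Therefore $|\Phi|\le|\Phi^\#|$ on the closed disc.

\emph{Step 2: a formula for $\alpha$.} Let $r_j=p/(z-z_j)$, $f_j=r_j\Phi$ and $g_j=r_j\Phi^\#$. Set $a_j=\ip{r_j}{f}$ and $b_j=\ip{zr_j}{g}$. Both $f_j-\Phi(z_j)r_j$ and $g_j-\Phi^\#(z_j)r_j$ belong to $\cY$, so that
\begin{align*}
\ip{f_j}{f}&=\Phi(z_j)a_j,&\ip{g_j}{f}&=\Phi^\#(z_j)a_j,\\
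\ip{zf_j}{g}&=\Phi(z_j)b_j,&\ip{zg_j}{g}&=\Phi^\#(z_j)b_j .
\end{align*}
Let $\gamma_j=-z_j\ip{f_j}{f}$. Since $|\Phi^\#|=|\Phi|$ on the circle, $\ip{g_j}{g}=\ip{f_j}{f}$. Expanding $h=\ip{(z-z_j)g_j}{g}$ now gives
\begin{equation}\label{wr}
\Phi^\#(z_j)\,b_j=h-\gamma_j .
\end{equation}

We next integrate by parts, as in the derivation of ladder relations for orthogonal polynomials \cite{IW}. The operator $\mathcal D=z\,d/dz$ is self-adjoint. By the product rule, modulo $z\cY$ we have
\[
\mathcal D(zf)\equiv(L+1)zf+\sum_jz_j\,zf_j,\qquad \mathcal Dg\equiv\sum_jzg_j .
\]
Both $zf$ and $g$ are orthogonal to $z\cY$. The identity $\ip{\mathcal D(zf)}{g}=\ip{zf}{\mathcal Dg}$ thus reads
\begin{equation}\label{al}
(L+1)\,\alpha h=\sum_{j=1}^n\rho_j,\qquad
\rho_j\triangleq\overline{\Phi^\#(z_j)a_j}-z_j\Phi(z_j)b_j .
\end{equation}

We claim that $|a_j|\le|b_j|$. Let $\psi$ be the component of $r_j$ orthogonal to $\cY$. By (\ref{zz}), the squared distances of $\psi$ and $z\psi$ from $\cZ$ are $\|\psi\|^2-|a_j|^2/h$ and $\|\psi\|^2-|b_j|^2/h$. Since $(z-z_j)\psi\in\cZ$, the second is $|z_j|^2$ times the first, which proves the claim. In view of (\ref{wr}), \emph{each of the two terms of $\rho_j$ has modulus at most $|h-\gamma_j|$.}

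\emph{Step 3: the maximiser.} The minimiser $\Phi$ depends smoothly on the zeros of $p$, and its variation does not affect $h$ to first order. The derivative of $h$ with respect to $z_j$ in the direction $\epsilon\in\complex$ is therefore $-2\operatorname{Re}(\epsilon\ip{f_j}{f})$. Let $H_L$ be the maximum of $h_L$ over the closed polydisc, and let $p$ attain it.

If $|z_j|<1$, then $\Phi(z_j)a_j=\ip{f_j}{f}=0$. Thus $\gamma_j=0$ and one of the two terms of $\rho_j$ vanishes, so $|\rho_j|\le h$.

If $|z_j|=1$, the choice $\epsilon=iz_j$ shows that $\gamma_j$ is real. Moreover,
\begin{equation}\label{half}
\|f_j\|^2=\|zf_j\|^2=\|f+z_jf_j\|^2=h-2\operatorname{Re}\gamma_j+\|f_j\|^2 .
\end{equation}
Thus $\gamma_j=h/2$, and again $|\rho_j|\le h$.

By (\ref{al}) we obtain $|\alpha|\le n/(L+1)$, and (\ref{sz}) gives
\[
H_{L+1}\ge\Big(1-\frac{n^2}{(L+1)^2}\Big)H_L=\frac{\kappa(n,L+1)}{\kappa(n,L)}\,H_L .
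\]
Hence $H_L/\kappa(n,L)$ is non-decreasing in $L$.

To find its limit, take any admissible $p$. Let $F$ be multiplication by $z$ modulo $p$, and let $\Gamma$ be the class of the constant $1$. The minimum-energy formula gives
\[
h_L(p)=1+\Gamma^*(F^*)^LP_L^{-1}F^L\Gamma=\det P_{L+1}/\det P_L .
\]
By (\ref{m2}), $1\le H_L\le\kappa(n,L/2)$ for $L\ge 2n$. Therefore $H_L/\kappa(n,L)\to1$, and so $H_L\le\kappa(n,L)$ for every $L\ge n$.

\emph{Step 4: equality.} For $p=(z-1)^n$ all the above quantities are real, and $\Phi^\#(1)=\Phi(1)$. By (\ref{half}) and (\ref{wr}), $\Phi(1)a_j=-h/2$ and $\Phi(1)b_j=h/2$. Thus $\rho_j=-h$ and $\alpha=-n/(L+1)$ for every $L$. By (\ref{sz}), the ratio $h_L(p)/\kappa(n,L)$ is constant, and it equals its limit $1$.
\end{pf}

\begin{theorem}\label{ts}
For $L\ge n$ we have $P_{L+1}\le\kappa(n,L)\,P_L$. Equivalently,
\begin{equation}\label{s1}
\begin{aligned}
\Gamma^*(F^*)^LP_L^{-1}F^L\Gamma&\le(\kappa(n,L)-1)\,I,\\
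\Gamma^*(F^*)^LP_{L+1}^{-1}F^L\Gamma&\le\theta(n,L+1)\,I .
\end{aligned}
\end{equation}
\end{theorem}
\begin{pf}
Let $p$ be the characteristic polynomial of $F^*$, and let $z^L+\sum_{t<L}\beta_tz^t$ attain $h_L(p)$. By the Cayley--Hamilton theorem, $(F^*)^L=-\sum_{t<L}\beta_t(F^*)^t$. The Cauchy--Schwarz inequality gives
\[
|\Gamma^*(F^*)^L\zeta|^2\le(h_L(p)-1)\,\zeta^*P_L\zeta\qquad\text{for all }\zeta .
\]
Together with Lemma \ref{poly}, this proves the first assertion. Writing $\kappa=\kappa(n,L)$, it says that $F^L\Gamma\Gamma^*(F^*)^L$ is bounded by $(\kappa-1)P_L$, or equivalently by $(1-1/\kappa)P_{L+1}$. These two bounds are equivalent to (\ref{s1}).
\end{pf}

\section{Solution of the problem}
We return to the triple $\Sigma$ and to its reduced pair (\ref{gram}). By the \emph{integrator chain} we mean a reachable single-input pair with characteristic polynomial $(z-1)^n$, together with the cost $\ell(x,u)=u^2$. The following theorem solves Problem \ref{pro} when one end-point is the origin.

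\begin{theorem}\label{main}
Let $(A,B)$ be reachable, let $\Pi\ge0$, and let $s,N\ge1$.
\begin{description}
\item[(i)] For every $x\in\real^n$,
\[
\Delta_{Ns}(x,0)\le\theta(n,N)\,\Delta_s(x,0).
\]
For all $n$ and $N$, equality holds for the integrator chain with $s=1$ and $x=A^{-1}B$, for which $\Delta_1(x,0)=1$.
\item[(ii)] If $x_1,\dots,x_k$ satisfy $\Delta_s(\sum_ic_ix_i,0)=\sum_ic_i^2$ for all $c\in\real^k$, then
\[
\sum_{i=1}^k\Delta_{Ns}(x_i,0)\le\frac{2n^2}{N}.
\]
\end{description}
Both inequalities also hold with $\Delta(0,\cdot)$ in place of $\Delta(\cdot,0)$.
\end{theorem}
\begin{pf}
For $N\le n$ both inequalities follow from $\Delta_{Ns}(x,0)\le\Delta_s(x,0)$ and $k\le n$. Let then $L=N-1\ge n$. The pair $\hat F=F^s$, $\hat\Gamma=P_s^{1/2}$ has Gramians $\hat P_t=P_{ts}$. It is therefore reachable, and $\hat F$ has spectral radius at most one. By (\ref{s1}) and (\ref{m1}), the matrix
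\[
K=\hat\Gamma^*(\hat F^*)^L\hat P_{L+1}^{-1}\hat F^L\hat\Gamma
\]
satisfies $0\le K\le\theta(n,N)I$ and $\tr K\le2n^2/N$.

If $\Delta_s(x,0)$ is infinite there is nothing to prove. Otherwise $F^s\pi x\in\ima P_s$ by Lemma \ref{red}. The vector $w=\hat\Gamma^\dagger F^s\pi x$ then satisfies
\[
\hat\Gamma w=F^s\pi x,\qquad |w|^2=E_s(\pi x,0)\le\Delta_s(x,0).
\]
By (\ref{del}), $\Delta_{Ns}(x,0)=w^\top Kw$, which gives the inequality in (i). In case (ii), $w$ depends linearly on $x$, so the matrix $W=[\,w_1\;\cdots\;w_k\,]$ is a contraction. Hence $\tr(W^\top KW)\le\tr K\le2n^2/N$. The assertions on $\Delta(0,\cdot)$ follow from Lemma \ref{rev}.

Consider finally the integrator chain with $x=A^{-1}B$. An input gives $x(N)=0$ if and only if $(z-1)^n$ divides $z^{N-1}+\sum_{t<N}u(t)z^{N-1-t}$. For $N\le n$ this polynomial must vanish, so $J_N(x,0)=1$. For $N>n$, let $c=1+u(0)$. Lemma \ref{poly} gives
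\[
J_N(x,0)=\min_c\{(c-1)^2+c^2(\kappa(n,N-1)-1)\}=\theta(n,N).
\]
Thus $J_\infty(x,0)=0$ and $\Delta_N(x,0)=\theta(n,N)$ for every $N$.
\end{pf}

When $s\ge n$, part (i) reads $X_{Ns}-X\le\theta(n,N)(X_s-X)$. If moreover $X_s>X$, part (ii) reads
\[
\tr\big[(X_s-X)^{-1}(X_{Ns}-X)\big]\le2n^2/N,
\]
whereas part (i) alone would give a bound of order $n^3/N$. By the equality case of (i), the bound in (ii) cannot be replaced by any number smaller than $\theta(n,N)\sim n^2/N$.

\begin{example}
The proof shows that, when $Ns\ge n$, the order $n$ in (i) may be replaced by the order $\nu$ of the reduced pair. In Example \ref{ex} we have $\nu=2$, and the reduced system is an integrator chain with an idle second input. For $x=[\,1\;\;0\;\;0\,]^\top$ we find
\[
\Delta_N(x,0)=\theta(2,N)=\frac{4N-2}{N(N+1)},
\]
so the refined bound is attained.
\end{example}

\subsection{Two-sided boundary conditions}
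\begin{theorem}\label{two}
Let $(A,B)$ be reachable and $\Pi\ge0$. If $T\ge2Ns$, then for all $x,y\in\real^n$
\[
|J_T(x,y)-J_\infty(x,y)|\le\theta(n,N)\,\big(\Delta_s(x,0)+\Delta_s(0,y)\big).
\]
\end{theorem}
\begin{pf}
Call the right-hand side $\varepsilon(x,y)$, and assume that it is finite. We can go from $x$ to the origin in $Ns$ steps, rest there, and reach $\pm y$ in the last $Ns$ steps. By Theorem \ref{main}, $\Delta_T(x,\pm y)\le\varepsilon(x,y)$. On the other hand, the parallelogram law gives
\[
J_T(x,y)+J_T(x,-y)=2J_T(x,0)+2J_T(0,y)\ge2J_\infty(x,y).
\]
Hence $\Delta_T(x,y)\ge-\Delta_T(x,-y)\ge-\varepsilon(x,y)$.
\end{pf}

The threshold $2Ns$ cannot be lowered in general. For $A=B=R=1$ and $Q=S=0$ we have $J_T(x,y)=(x-y)^2/T$, and equality holds at $T=2Ns$, $y=-x$.

Theorem \ref{two} also applies to the general problem of \cite{FN} for a reachable pair. There $(x(0),x(T))$ ranges over an affine set and carries a positive semidefinite quadratic penalty. Let $\mathcal J_T$ be the optimal value, and let $\mathcal J_\infty$ be the value obtained on replacing $J_T$ by $J_\infty$. Let $(x_T,y_T)$ and $(x_\infty,y_\infty)$ be the respective optimal end-points. Using each pair as a candidate in the other problem, we get for $s\ge n$ and $T\ge2Ns$
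\[
-\varepsilon(x_T,y_T)\le\mathcal J_T-\mathcal J_\infty\le\varepsilon(x_\infty,y_\infty).
\]

\subsection{Input impulses and finite-past prediction}
For $T\ge n$ let $R_T=R+B^\top X_TB$. Then $c^\top R_Tc$ is the least cost of applying the input $c$ to the system at rest and returning to rest in $T$ further steps. For this quantity we can bound the relative error directly.

\begin{theorem}\label{ric}
Let $(A,B)$ be reachable and $\Pi\ge0$. Then
\begin{equation}\label{r1}
R_X\le R_T\le\kappa(n,T)\,R_X\qquad(T\ge n).
\end{equation}
Let $d(T)=\log\det R_T-\log\det R_X$, with both determinants taken on $\ima R_X$. Then, for any number of inputs,
\begin{align}
d(T)&\le\frac{2n^2}{T+2-2n}&&(T\ge2n),\label{r2}\\
\sum_{T=T_1}^{T_2}d(T)&\le n^2\Big(2+\sqrt{3+\log(T_2/T_1)}\Big)^2&&(4n\le T_1\le T_2).\label{r3}
\end{align}
For the integrator chain the upper bound in (\ref{r1}) is attained, and the ratio of the two sides of (\ref{r3}) tends to one as $T_2/T_1\to\infty$.
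\end{theorem}
\begin{pf}
Since $\pi BG_X=0$, we have $\pi B=\Gamma R_X^{1/2}$. By (\ref{del}),
\[
R_T=R_X^{1/2}(I+K)R_X^{1/2},\qquad K=\Gamma^*(F^*)^TP_T^{-1}F^T\Gamma .
\]
Hence (\ref{s1}) gives (\ref{r1}). The symmetric matrix $K$ vanishes on $\ker R_X$, so
\[
d(T)=\log\det(I+K)=\log\det P_{T+1}-\log\det P_T .
\]
Now (\ref{r2}) and (\ref{r3}) follow from Theorem \ref{tm}.

For the integrator chain, $R_T=h_T((z-1)^n)=\kappa(n,T)$ and $R_X=1$. Moreover,
\[
\log\kappa(n,T)\ge\sum_{j=1}^n\frac{2j-1}{T+j}\ge\frac{n^2}{T+n}.
\]
The sum in (\ref{r3}) is thus at least $n^2\log\frac{T_2+n}{T_1+n}\ge n^2\log\frac{4T_2}{5T_1}$.
\end{pf}

The dual statement concerns the stationary output of
\begin{equation}\label{proc}
\chi(t+1)=A^\top\chi(t)+w_1(t),\qquad y(t)=B^\top\chi(t)+w_2(t).
\end{equation}
Here $A\in\real^{n\times n}$ has spectral radius less than one, and $(w_1,w_2)$ is a white noise with covariance $\Pi$. Let $\Lambda_T$ be the error covariance of the best linear predictor of $y(0)$ from the $T$ preceding samples, and let $\Lambda_\infty=\lim\Lambda_T$.

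\begin{corollary}
For every process (\ref{proc}), the bounds (\ref{r1}--\ref{r3}) hold with $\Lambda_T$ and $\Lambda_\infty$ in place of $R_T$ and $R_X$. The constant $n^2$ in (\ref{r3}) is sharp within this class.
\end{corollary}
\begin{pf}
Removing the unobservable part of (\ref{proc}) can only lower $n$, so we may assume that $(A,B)$ is reachable. Let $x(t)$ solve (\ref{sys}) with $x(0)=Bc$ and with $u(t)=0$ for $t\ge T$. Repeated substitution of (\ref{proc}) gives
\begin{multline*}
c^\top y(0)+\sum_{t<T}u(t)^\top y(-1-t)\\
=c^\top w_2(0)+\sum_{t\ge0}\big(x(t)^\top w_1(-1-t)+u(t)^\top w_2(-1-t)\big).
\end{multline*}
Hence $c^\top\Lambda_Tc$ is the minimum over such inputs of $c^\top Rc+\sum_{t\ge0}\ell(x(t),u(t))$. Choosing the optimal input for $J_T(Bc,0)$ gives $\Lambda_T\le R_T$. Since $x(t)\to0$, identity (\ref{sq}) gives $\Lambda_T\ge R_X$. Thus $\Lambda_\infty=R_X$, and the bounds follow.

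The moving average with transfer function $(1-z^{-1})^n$, driven by a noise of unit variance, has the form (\ref{proc}). For this process $\Lambda_T=h_{T+n}((z-1)^n)=\kappa(n,T+n)$. Sharpness follows as in Theorem \ref{ric}.
\end{pf}

\begin{remark}
The identity $J_{2T}(x,y)=\min_z\{J_T(x,z)+J_T(z,y)\}$ doubles the horizon by means of one generalised Schur complement. Starting from $J_n$, after $k$ such steps Theorem \ref{main} gives
\[
0\le X_{2^kn}-X\le n^2\,2^{-k}\,(X_n-X).
\]
In exact arithmetic, $\lceil\log_2(n^2/\varepsilon)\rceil$ steps therefore reduce the error in the solution $X$ of the generalised Riccati equation by the factor $\varepsilon$. This count does not involve any condition number.
\end{remark}

\begin{remark}
The terminal constraint is essential. Take $A=Q=R=1$, $S=0$, $B=b>0$ and $x(0)=1$, and leave $x(T)$ free. The optimal cost is at most $T$, whereas its limit as $T\to\infty$ exceeds $1/b$. For fixed $s$ and $N$, the ratio of the errors at the horizons $Ns$ and $s$ thus tends to one as $b\to0$.
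\end{remark}

\section{Conclusions}
For reachable discrete-time systems with a positive semidefinite cost and assigned end-points, we have shown that the optimal cost converges at a rate governed by the order of the system alone. No hypothesis on the extended symplectic pencil is needed. The constants are exact for the one-sided problem and for input impulses, and asymptotically exact for the log-determinant loss accumulated over many horizons. At a single horizon, the multivariable bounds exceed the values given by the integrator chain by an asymptotic factor of two. For the determinant, closing this gap amounts to deciding whether $\kappa(n,L/2)$ can be replaced by $\kappa(n,L)$ in (\ref{m2}). Theorem \ref{ts} shows that it can when there is one input, and we leave the general case open.

\begin{thebibliography}{99}
\bibitem{CGS} S.~W. Chan, G.~C. Goodwin and K.~S. Sin, Convergence properties of the Riccati difference equation in optimal filtering of nonstabilizable systems, \emph{IEEE Trans. Automat. Control}, 29, 1984.
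\bibitem{DGSW} T. Damm, L. Gr\"une, M. Stieler and K. Worthmann, An exponential turnpike theorem for dissipative discrete time optimal control problems, \emph{SIAM J. Control Optim.}, 52, 2014.
\bibitem{Den} S. Denisov, On the size of the polynomials orthonormal on the unit circle with respect to a measure which is a sum of the Lebesgue measure and $P$ point masses, \emph{Proc. Amer. Math. Soc.}, 144, 2016.
\bibitem{Erd} T. Erd\'elyi, Inequalities for exponential sums, arXiv:1602.02315, 2016.
\bibitem{FN} A. Ferrante and L. Ntogramatzidis, The extended symplectic pencil and the finite-horizon LQ problem with two-sided boundary conditions, arXiv:1208.6481, 2012.
\bibitem{FN2} A. Ferrante and L. Ntogramatzidis, The generalised discrete algebraic Riccati equation in LQ optimal control, arXiv:1201.3704, 2012.
\bibitem{Hal} G. Hal\'asz, On the first and second main theorem in Tur\'an's theory of power sums, in \emph{Studies in Pure Mathematics}, Birkh\"auser, 1983.
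\bibitem{HL} T.-M. Huang and W.-W. Lin, Structured doubling algorithms for weakly stabilizing Hermitian solutions of algebraic Riccati equations, \emph{Linear Algebra Appl.}, 430, 2009.
\bibitem{IW} M.~E.~H. Ismail and N.~S. Witte, Discriminants and functional equations for polynomials orthogonal on the unit circle, \emph{J. Approx. Theory}, 110, 2001.
\bibitem{Kos} G. K\'os, Two Tur\'an type inequalities, \emph{Acta Math. Hungar.}, 119, 2008.
\bibitem{KMTM} M. Kozdoba, J. Marecek, T. Tchrakian and S. Mannor, On-line learning of linear dynamical systems: exponential forgetting in Kalman filters, arXiv:1809.05870, 2018.
\bibitem{PEP} Performance estimation reveals worst-case limitations of finite-horizon LQR, arXiv:2612.24277, 2026.
\bibitem{Sz} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.
\bibitem{TV} V. Totik and P.~P. Varj\'u, Polynomials with prescribed zeros and small norm, \emph{Acta Sci. Math. (Szeged)}, 73, 2007.
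\end{thebibliography}
\end{document}
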